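# Fairness and Minimum Flow State for Networks With Many Small Sessions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many bits a flow controller must remember in order to be fair. The setting is a fixed multi-hop network with i.i.d. channels. Each source carries $N$ sessions, with unknown constant rates of at most $1/N$ and a common concave Lipschitz utility. For any integer $V\le\sqrt N$, we obtain utility within $O(1/V)$ of optimal with backlog $O(V)$, storing one bit per session and $O(\log N)$ further bits. For independently drawn demands, we then find the best utility achievable with $b$ bits per session as $N\to\infty$. It solves the usual utility maximization with one added constraint: the mutual information between a session's demand and the admission of its packets is at most $b$ on average. The converse covers centralized, randomized, time varying policies that hold $o(N)$ undecided packets and subexponential backlog on average. If utilities are strictly concave and the demands at a source differ by at most a factor $\kappa$, the worst-case cost of near-optimal fairness is the capacity of a Z-channel. This cost tends to one bit per session as $\kappa\to\infty$.**

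***Index Terms*—Fairness, flow control, memory, mutual information, queueing analysis, stochastic optimization.**

## I. Introduction

An overloaded network must discard traffic, and a fair network must discard more from some sessions than from others. This requires remembering something about each session. Neely, Modiano, and Li [1] observed that queue backlogs alone suffice for optimal flow control when demand is infinite or utilities are linear. For finite demand and general concave utilities, their algorithm CLC2 adds a *flow state variable* for every session. A utility gap of $\epsilon$ is guaranteed by letting this variable range over a scale of $1/\epsilon$. Even when rounded to an integer, it occupies on the order of $\log(1/\epsilon)$ bits.

In this paper, we determine how much of this state is needed when sessions are numerous. We take the network of [1], with capacity region $\Lambda$, and let each of its $K$ source queues carry $N$ sessions. Session $i$ of source $k$ has an unknown *demand* $x_{ki}\in[0,1]$. In each slot, source $k$ receives at most one packet, and receives one from session $i$ with probability $x_{ki}/N$. Arrivals are independent across sources and slots, and are independent of the channels. Session throughputs $y_{ki}$ are measured in the same units as demands, that is, in packets per $N$ slots.

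The sessions of source $k$ have a concave non-decreasing utility $g_k$ on $[0,\infty)$. We assume the utilities are Lipschitz, and normalize them so that $g_k(0)=0$ and all slopes are at most 1. An example is $\log_e(1+y)$. Write

$$G(y)=\frac1N\sum_{k,i}g_k(y_{ki}),\qquad r_k(y)=\frac1N\sum_i y_{ki}.$$

The optimally fair utility $G^*(x)$ is the value of the following problem:

$$\text{Maximize: } G(y)\qquad\text{Subject to: } r(y)\in\Lambda,\quad 0\le y\le x. \tag{1}$$

We ask how close a controller with a given amount of writable memory can come to $G^*(x)$. Fresh random bits and read-only tables are free.

The cost of per-session state is an old concern. Fair queueing [3] keeps a queue for every session, and core-stateless fair queueing [4] moves the state to rate estimators at the network edge. CHOKe [5] and approximate fair dropping [6] use samples of recent packets instead. The closest lower bound is that of Das *et al.* [7], who show that a router must keep per-flow state to enforce max-min fairness with bounded error. The qualitative need for such state is thus known. To our knowledge, neither the number of bits per session nor the utility attainable with fewer bits has been determined. Memory constraints are studied for scheduling with noisy observations in [8] and for load balancing in [9]. The use of rate-distortion theory to bound protocol overhead goes back to Gallager [10].

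Our main contribution is an exact tradeoff between memory and utility as $N\to\infty$ in a fixed network. It has three parts.

- One bit per session, plus $O(\log N)$ bits, gives utility gap $O(1/V)$ and backlog $O(V)$ for every demand vector and every integer $V\le\sqrt N$ (Corollary 1). The storage per session does not grow with the accuracy.
- For demands that are i.i.d. at each source, the best utility with $b$ bits per session is the value of a convex program with a mutual information constraint (Theorem 2). The converse assumes that, on average, the transport layer holds $o(N)$ packets and the network holds $2^{o(N)}$.
- Under the same backlog conditions, with strictly concave utilities and demands within a factor $\kappa$ at each source, the worst-case threshold for near-optimal fairness is $\log_2\!\big(1+(1-1/\kappa)\kappa^{-1/(\kappa-1)}\big)$ bits per session (Theorem 3).

Several of our tools are borrowed. We use backpressure [2] and the Lyapunov optimization method of [1], together with shadow queues and biased link weights [11]. Deterministic backlog bounds for backpressure appear in [12]. Our covering lemma is a relative of soft covering [13], the reverse Shannon theorem [14], and the analysis of random 0/1 polytopes in [15].

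Section II treats a single link. Section III presents the algorithm, and Section IV analyzes it. Section V proves the tradeoff, and Section VI considers worst-case demands. From here on, logarithms are base 2, $h$ is the binary entropy function, $\operatorname{dist}$ is $\ell_1$ distance, and $x\circ a$ is the entrywise product.

## II. Single Link Example

Consider one source and one link that is ON with probability $1/2$ and can then deliver one packet. Suppose 60% of the sessions have demand $1/2$ and the other 40% have demand 1. The offered load is $0.7$. With a strictly concave utility, the fair allocation gives every session throughput $1/2$, so the heavy sessions should lose half of their packets and the light sessions none. Dropping without regard to session identity instead gives throughputs $5/7$ and $5/14$.

A direct remedy is to store the set of heavy sessions. This takes $h(0.4)\approx0.971$ bits per session.

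Fairness in (1) concerns time averages, however. The controller can block half of the heavy sessions completely, admit everything else, and change the blocked set from time to time. Storing the blocked set takes $h(0.2)\approx0.722$ bits per session.

Even this is wasteful, because the controller does not care *which* heavy sessions are blocked at a given moment. A random set of $0.2N$ sessions contains only heavy ones with probability

$$\binom{0.4N}{0.2N}\Big/\binom{N}{0.2N}=2^{-(h(0.2)-0.4)N+o(N)}.$$

This suggests fixing a table of random sets in advance and storing only an index into it, at a cost of $h(0.2)-0.4=\log(5/4)\approx0.322$ bits per session.

This count is only a motivation. The controller must also find suitable table entries without storing the demands, rotate them evenly, and learn the fair share over unknown channels. We show that all of this is possible in a general network, and that $\log(5/4)$ is the exact threshold when the demands are drawn independently in the above proportions.

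## III. Control With Limited Flow State

### A. The Network and Its Policies

The network has $D$ internal queues, indexed by node and commodity, of which the first $K$ are the sources. Their backlogs form the vector $U(t)$. The channel states $S(t)$ are i.i.d. over a finite set, with distribution $\pi$. In state $S$, the link rates are chosen from a finite set $\Gamma_S$ of non-negative integer vectors.

A *routing decision* specifies the number $\mu_l^{(c)}$ of commodity $c$ packets sent over each link $l$, subject to the link rates and to any fixed routing restrictions. Its *net outflow* $f\in\mathbb Z^D$ lists the packets leaving each queue minus those entering it from other queues. Let $F_S$ be the set of possible net outflows in state $S$, and define

$$\mathcal M=\sum_S\pi_S\operatorname{conv}(F_S).$$

This set is compact and convex and contains 0. We regard vectors in $\mathbb R^K$ as vectors in $\mathbb R^D$ by appending zeros. By [1, Theorem 1], the capacity region consists of the input rates that equal a mean net outflow:

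$$\Lambda=\{r\in\mathbb R_+^K: r\in\mathcal M\}.$$

Let $\sigma$ be an integer such that, in one slot, any node can send at most $\sigma$ packets and receive at most $\sigma-1$ packets over its links. Constants in $O(\cdot)$ notation depend only on $D$ and $\sigma$.

As in [1], each session may keep packets in a transport layer reservoir, with backlog $L_{ki}(t)$, before they are admitted or dropped. Admitted packets are never dropped.

*Definition 1:* A *policy with $H$ bits of flow state* maintains a variable $W(t)$ that takes at most $2^H$ values. In slot $t$ it observes $t$, $W(t)$, $U(t)$, $L(t)$, $S(t)$, and the new arrivals with their session labels. Using fresh randomness, it chooses how many packets of each session to admit and to drop, a routing decision for packets present in the network, and $W(t+1)$. The system starts empty, with a fixed $W(0)$. The policy uses $H/(KN)$ *bits per session*.

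Let $y_{ki}(t)$ be $N/t$ times the number of packets admitted from session $(k,i)$ in slots $0,\dots,t-1$. Following [1], the long run utility under demands $x$ is

$$\overline G(x)=\liminf_{t\to\infty}G\big(\mathbb E\{y(t)\mid x\}\big).$$

### B. Dynamic Control With Gates

The algorithm has a positive integer parameter $V$. The sessions of each source are divided into $B\ge V^2$ *groups* of size $n=N/B$. Source $k$ has a fixed *codebook* $\mathcal C_k\subseteq\{0,1\}^n$ that contains the zero word, and it stores one codeword for each group. The entry $X_{ki}$ belonging to session $(k,i)$ is called its *gate*. Each network queue also has a *shadow backlog*, which is only a counter. These counters form the vector $Q$. Time is divided into *epochs* of $T=NV^2$ slots. No reservoirs are used.

**Coded Gate Control (CGC)**

- *Flow Control:* A packet of session $(k,i)$ is admitted if $X_{ki}=1$ and $U_k(t)\le V$. Otherwise it is dropped.

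- *Routing and Resource Allocation:* Given a backlog vector $u$, assign commodity $c$ on link $l$ the weight $u^{(c)}_{tran(l)}-u^{(c)}_{rec(l)}-\sigma$. Here $tran(l)$ and $rec(l)$ are the ends of the link, and backlog at a destination is zero. Choose a routing decision of maximum total weight that uses only positive weights, and call its net outflow $f(u,S)$. In slot $t$ the network applies this decision with $u=U(t)$ and $S=S(t)$.

- *Inspection:* At the start of each epoch, source $k$ draws a group $\mathcal J_k$ uniformly at random. During the epoch it counts the arrivals of each session in this group, admitted or not, stopping each counter at $V^2$. Let $\hat x_i$ be the final count divided by $V^2$.

- *Gate Update:* At the end of the epoch, source $k$ solves

$$\text{Maximize: }\sum_{i\in\mathcal J_k}\big[Vg_k(\hat x_ia_i)-Q_k\hat x_ia_i\big]\qquad\text{Subject to: }a\in\operatorname{conv}(\mathcal C_k). \tag{2}$$

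  If $Q_k>V$ it takes $a=0$, which is then optimal because $g_k(z)\le z$. It replaces the group's codeword by a random codeword with mean $a$.

- *Shadow Update:* Source $k$ draws $\hat R_k\in\{0,1\}$ with mean $\frac1n\sum_{i\in\mathcal J_k}\hat x_ia_i$. Then $Q$ is replaced by $Q-f(Q,S)+\hat R$, where $S$ is the channel state in the last slot of the epoch. The counts and the vector $a$ are discarded.

CGC needs no knowledge of $x$ or $\pi$, and each source uses only its own arrivals and backlogs. We will see that all entries of $U$ and $Q$ remain in $\{0,\dots,V+\sigma\}$. The flow state consists of the codewords, the inspection counters, the group indices, the position in the epoch, and $Q$. Its size is therefore

$$H\le B\sum_k\log|\mathcal C_k|+Kn\log(V^2+1)+O(\log (2N)). \tag{3}$$

### C. Why the Policy Works

The shadow network performs Lyapunov optimization at the rate of one step per epoch, using the inspected group as a sample of all sessions. A group's codeword need not be fair, provided that its successive codewords average to a fair vector. This is why the convex hull appears in (2).

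The real network must cope with gates that change slowly. At any moment, however, the gates reflect roughly the last $B$ shadow decisions. Because the shadow queues are bounded, those decisions are nearly feasible on average. The load that passes the gates is therefore nearly feasible in a typical epoch, and short real queues suffice.

### D. Algorithm Performance

Call $a^*\in[0,1]^{KN}$ *representable* if its restriction to each group of each source $k$ lies in $\operatorname{conv}(\mathcal C_k)$.

*Theorem 1:* Fix any $x$ and $\pi$. Start CGC at the beginning of an epoch, with arbitrary codewords and with $U,Q\in\{0,\dots,V+\sigma\}^D$. Then $U$ and $Q$ remain in this set. For every integer $M\ge BV^2$ and every representable $a^*$,

$$\mathbb E\{G(y(MT))\}\ \ge\ G(x\circ a^*)-O\Big(\operatorname{dist}\big(r(x\circ a^*),\Lambda\big)+\frac1V\Big). \tag{4}$$

The same lower bound holds for $\overline G(x)$.

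In (4) the utility is applied to the throughputs actually obtained in a finite window. The guarantee does not rely on averaging a session's throughput over different sample paths.

Taking $\mathcal C_k=\{0,1\}^n$ makes every vector representable, which gives the following.

*Corollary 1:* For every integer $V\le\sqrt N$, CGC with $B=N$ and $\mathcal C_k=\{0,1\}$ uses $KN+O(\log(2N))$ bits and keeps every backlog at most $V+\sigma$. It achieves $\overline G(x)\ge G^*(x)-O(1/V)$ for all $x$ and $\pi$.

If $V^2$ divides $N$, we can instead take $B=V^2$. This adds $\log(V^2+1)/V^2$ bits per session. The bound (4) then applies to windows of $NV^6$ slots, in which a session offers at most $V^6$ packets on average, regardless of $N$.

## IV. Performance Analysis

### A. Backpressure With a Margin

*Lemma 1:* Let $u\in\{0,\dots,V+\sigma\}^D$, and let $S$ have distribution $\pi$. Let $R\in\{0,1\}^D$ be random, with $R_d=0$ whenever $u_d>V$. Then all packets scheduled by the routing rule are available, and $u^+=u-f(u,S)+R$ lies in $\{0,\dots,V+\sigma\}^D$. Moreover, for every $w\in\mathcal M$,

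$$\tfrac12\mathbb E\{\|u^+\|_2^2-\|u\|_2^2\}\le 2D\sigma^2+u\cdot(\mathbb E R-w). \tag{5}$$

*Proof:* A queue that transmits holds more than $\sigma$ packets. A queue that receives any packet, over a link or from outside, holds at most $V$ packets and gains at most $\sigma$. This proves the first claims.

A decision with net outflow $f$ has total weight $u\cdot f-\sigma\sum_{l,c}\mu_l^{(c)}$, and the subtracted term lies in $[0,D\sigma^2]$. Hence $u\cdot f(u,S)\ge u\cdot f'-D\sigma^2$ for every $f'\in F_S$. Averaging gives $u\cdot\mathbb Ef(u,S)\ge u\cdot w-D\sigma^2$. Each entry of $u^+-u$ has magnitude at most $\sigma$, so expanding the square yields (5). □

### B. Derivation of Theorem 1

Lemma 1 applies to both $U$ and $Q$ and gives the backlog bounds.

Let $X(m)$ and $Q(m)$ be the gates and shadow backlogs during epoch $m\in\{0,\dots,M-1\}$. Let $\mathbb E_m$ denote expectation given the history before that epoch's groups are drawn. Define

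$$\bar a_{ki}(m)=\mathbb E_m\{a_i\mid i\in\mathcal J_k\},$$

where $a$ is the solution of (2) at source $k$ in epoch $m$.

We use two facts. First, each session is inspected with probability $1/B$. For quantities $\phi_i$ attached to the inspected sessions, it follows that

$$\mathbb E_m\Big\{\frac1n\sum_{i\in\mathcal J_k}\phi_i\Big\}=\frac1N\sum_i\mathbb E_m\{\phi_i\mid i\in\mathcal J_k\}. \tag{6}$$

Second, a session's arrival count in an epoch is binomial, with mean $V^2x_{ki}$ and variance at most $V^2$. Stopping the counter at $V^2$ can only reduce the error, so

$$\mathbb E_m\{|\hat x_i-x_{ki}|\mid i\in\mathcal J_k\}\le1/V. \tag{7}$$

*1) The intended admissions have high utility.* Put $r^*=r(x\circ a^*)$ and $\delta=\operatorname{dist}(r^*,\Lambda)$. Compare the solution of (2) with the restriction of $a^*$ to the inspected group. Divide by $n$, take expectations using (6), and sum over $k$.

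By (7), replacing $\hat x$ by $x$ in any term costs $O(1)$, since $Q_k=O(V)$. Make this replacement everywhere except in the term that equals $Q(m)\cdot\mathbb E_m\hat R$. Jensen's inequality then gives

$$VG(x\circ\bar a(m))-Q(m)\cdot\mathbb E_m\hat R\ \ge\ VG(x\circ a^*)-Q(m)\cdot r^*-O(1).$$

Combine this with (5), taking $w$ to be a point of $\Lambda$ nearest to $r^*$:

$$\tfrac12\mathbb E_m\{\|Q(m+1)\|_2^2-\|Q(m)\|_2^2\}\le V\big[G(x\circ\bar a(m))-G(x\circ a^*)\big]+O(1+V\delta).$$

Sum over $m$ and divide by $VM$. Since $\|Q(0)\|_2^2=O(V^2)$ and $M\ge V^2$,

$$\frac1M\sum_m\mathbb E\,G(x\circ\bar a(m))\ge G(x\circ a^*)-O(\delta+1/V). \tag{8}$$

*2) The gates follow the intended admissions.* Fix a session and omit its indices. The increment $X(m+1)-X(m)$ has conditional mean $(\bar a(m)-X(m))/B$, and it is nonzero with conditional probability at most $1/B$. Thus

$$B[X(m+1)-X(m)]-[\bar a(m)-X(m)]$$

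is a martingale difference with second moment at most $B$. Summing over $m$ gives

$$\mathbb E\Big|\frac1M\sum_m\big(X(m)-\bar a(m)\big)\Big|\le\frac BM+\sqrt{\frac BM}\le\frac2V.$$

Let $y'$ be defined like $y(MT)$, but counting all packets that find their gate open. For our session, $y'-\frac xM\sum_mX(m)$ is a sum of martingale differences with total variance at most $N/(MT)\le1/V^2$. Hence $y'$ differs from $\frac xM\sum_m\bar a(m)$ by at most $3/V$ in expectation. Summing over sessions, and using concavity and the Lipschitz property, we obtain

$$\mathbb E\,G(y')\ge\frac1M\sum_m\mathbb E\,G(x\circ\bar a(m))-\frac{3K}V. \tag{9}$$

*3) The gated load is nearly feasible.* Let $\rho(m)=r(x\circ X(m))$ be the load passing the gates, and let $\bar f(m)=\mathbb E_mf(Q(m),S)\in\mathcal M$. The entries of $\rho(m+1)-\rho(m)$ have magnitude at most $1/B$, and those of $Q(m+1)-Q(m)$ have magnitude at most $\sigma$. By (6) and (7),

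$$\mathbb E_m\{\rho(m+1)-\rho(m)\}=\tfrac1B\big[r(x\circ\bar a(m))-\rho(m)\big],$$

$$\mathbb E_m\{Q(m+1)-Q(m)\}=r(x\circ\bar a(m))-\bar f(m)+\beta(m),$$

where $\|\beta(m)\|_\infty\le1/V$. Define $w(0)=0$ and

$$w(m+1)=(1-1/B)\,w(m)+\bar f(m)/B.$$

Then $w(m)\in\mathcal M$ by convexity. In the evolution of $e(m)=\rho(m)-w(m)-Q(m)/B$, the terms $r(x\circ\bar a(m))$ and $\bar f(m)$ cancel, leaving

$$e(m+1)=\Big(1-\frac1B\Big)e(m)+\frac1B\Big[\zeta(m)-\beta(m)-\frac{Q(m)}B\Big].$$

Here $\zeta(m)$ is a martingale difference with entries bounded by $2(1+\sigma)$.

When this recursion is unrolled, the weights on the bracketed terms sum to at most 1, and their squares sum to at most $1/B$. Since $\|e(0)\|_1=O(1)$,

$$\mathbb E\|e(m)\|_1=O\big((1-1/B)^m+B^{-1/2}+1/V+V/B\big).$$

Using $B\ge V^2$ and $M\ge BV^2$, we conclude that

$$\frac1M\sum_m\mathbb E\|\rho(m)-w(m)\|_1=O(1/V). \tag{10}$$

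*4) Few packets are dropped at an open gate.* Consider a slot $t$ in epoch $m$, and condition on the past. The expected number of packets that find their gate open but are dropped is

$$d(t)=\sum_k\rho_k(m)1\{U_k(t)>V\}.$$

The admissions $R(t)$ therefore satisfy $U(t)\cdot\mathbb ER(t)\le U(t)\cdot\rho(m)-Vd(t)$. The vector $w(m)$ is determined by the past, so (5) bounds the conditional drift of $\frac12\|U(t)\|_2^2$ by

$$O(1)+(V+\sigma)\|\rho(m)-w(m)\|_1-Vd(t).$$

Sum over the $MT$ slots, divide by $VMT$, and use (10) and $\|U(0)\|_2^2=O(V^2)$. The time average of $\mathbb Ed(t)$ is then $O(1/V)$. By the Lipschitz property,

$$\mathbb E\,G(y(MT))\ge\mathbb E\,G(y')-O(1/V).$$

Together with (8) and (9), this proves (4).

Finally, if $MT\le t<(M+1)T$, then $y(t)\ge\frac M{M+1}y(MT)$. Monotonicity, concavity, and $G(0)=0$ give $G(\mathbb Ey(t))\ge\frac M{M+1}\mathbb E\,G(y(MT))$. Letting $M\to\infty$ proves the bound on $\overline G(x)$. □

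## V. Fairness With an Arbitrary Bit Budget

Suppose now that the demands are drawn once, independently, with $x_{ki}$ having distribution $P_k$ on $[0,1]$. An *admission profile* for source $k$ is a measurable function $a_k:[0,1]\to[0,1]$. With $z_k\sim P_k$, define

$$I(P_k,a_k)=h\big(\mathbb E\,a_k(z_k)\big)-\mathbb E\,h\big(a_k(z_k)\big).$$

If a session with demand $z$ has each packet admitted with probability $a_k(z)$, this is the mutual information between the demand of a random session and the fate of one of its packets. It is convex in $a_k$ [16]. For $b\ge0$, let $\Phi(b)$ be the value of the following problem:

$$\begin{aligned}\text{Maximize: }&\ \sum_k\mathbb E\,g_k\big(z_ka_k(z_k)\big)\\ \text{Subject to: }&\ \big(\mathbb E\{z_ka_k(z_k)\}\big)_k\in\Lambda,\qquad\frac1K\sum_kI(P_k,a_k)\le b.\end{aligned} \tag{11}$$

For a given policy, define the average backlogs

$$\overline U=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\|U(s)\|_1,\qquad\overline L=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\|L(s)\|_1,$$

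where the expectations include the draw of $x$.

*Theorem 2:* Fix the network, $\pi$, the utilities, the distributions $P_k$, and $b\ge0$.

(a) For every $\epsilon\in(0,1)$ there are integers $V=O(1/\epsilon)$ and $\ell$, depending only on $\epsilon$, $D$, and $\sigma$, with the following property. For all large multiples $N$ of $\ell V^2$, CGC with $B=V^2$ and suitable codebooks uses at most $b+\epsilon$ bits per session and achieves

$$\mathbb E\,\overline G(x)\ge\Phi(b)-\epsilon.$$

(b) Consider any sequence of policies, possibly depending on $\pi$ and the $P_k$, such that as $N\to\infty$,

$$H\le bKN+o(N),\qquad\overline L=o(N),\qquad\log(1+\overline U)=o(N). \tag{12}$$

Then $\limsup_N\mathbb E\,\overline G(x)\le\Phi(b)$.

The codebooks in (a) depend on the statistics only through the division of the bit budget among the sources. With a single source, one codebook serves for every demand distribution and every $\pi$.

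At $b=0$, the profiles in (11) must be constant. Thus $o(N)$ bits are asymptotically no better than dropping packets blindly at each source. This remains true for policies that, in the manner of CHOKe, decide on a stored packet after seeing later arrivals, provided they satisfy (12). For linear utilities, constant profiles are optimal, in agreement with [1].

At the other extreme, suppose the utilities are strictly concave and demands are positive. Without the information constraint, (11) then has an almost everywhere unique solution $(a_k^*)$. Hence $\Phi$ reaches its unconstrained value exactly at $b=\frac1K\sum_kI(P_k,a_k^*)$.

### A. Two Lemmas

*Lemma 2:* The maximum in (11) is attained. Further, suppose a sequence of profiles has rate vectors whose distance to $\mathcal M$ tends to 0, and average information at most $b+o(1)$. Then the limit superior of its objective values is at most $\Phi(b)$.

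*Proof:* The profiles form a weakly compact convex subset of $\prod_kL^2(P_k)$. On this set the objective is concave and norm continuous, hence weakly upper semicontinuous. The information is convex and norm continuous, hence weakly lower semicontinuous. The rate vector is weakly continuous, and $\mathcal M$ is closed. Both claims follow by passing to a weakly convergent subsequence. □

For a vector $a\in[0,1]^\ell$ with average entry $\langle a\rangle$, define

$$J(a)=h(\langle a\rangle)-\frac1\ell\sum_ih(a_i).$$

*Lemma 3 (Covering):* For every $\delta\in(0,1)$ there is an $\ell_0(\delta)$ such that the following holds for all $\ell\ge\ell_0(\delta)$ and $b\ge0$. There is a set $\mathcal C\subseteq\{0,1\}^\ell$ that contains 0, has at most $2^{(b+\delta)\ell}$ elements, and satisfies

$$\operatorname{dist}(a,\operatorname{conv}\mathcal C)\le\delta\ell\quad\text{whenever }J(a)\le b.$$

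*Proof:* Put $\eta=\delta/4$. Generate a random word by choosing its number of ones uniformly from $\{0,\dots,\ell\}$ and then choosing their positions uniformly. Since $\binom\ell j\le2^{\ell h(j/\ell)}$, each word $v$ has probability at least $2^{-\ell h(\langle v\rangle)}/(\ell+1)$.

Fix $a$ with $J(a)\le b$ and a direction $s\in[-1,1]^\ell$. Let $p_a$ be the law of independent Bernoulli($a_i$) bits. Let $\mathcal T$ be the set of words $v$ satisfying

$$s\cdot v\ge s\cdot a-\eta\ell,\qquad h(\langle v\rangle)\le h(\langle a\rangle)+\eta,\qquad p_a(v)\le2^{-\sum_ih(a_i)+\eta\ell}.$$

Under $p_a$, each of $s\cdot v$, $\sum_iv_i$, and $-\log p_a(v)$ is a sum of independent terms whose variances are bounded by an absolute constant. Chebyshev's inequality and the uniform continuity of $h$ give $p_a(\mathcal T)\ge1/2$, once $\ell$ exceeds a threshold that depends only on $\eta$.

It follows that $|\mathcal T|\ge\frac12 2^{\sum_ih(a_i)-\eta\ell}$. A random word therefore lies in $\mathcal T$ with probability at least $2^{-(b+2\eta)\ell}/(2\ell+2)$. Draw $\lceil2^{(b+3\eta)\ell}\rceil$ independent words. The probability that all of them miss $\mathcal T$ is at most

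$$\exp\big(-2^{\eta\ell}/(2\ell+2)\big).$$

Now choose $\eta$-nets, in the maximum norm, inside $\{a:J(a)\le b\}$ and inside $[-1,1]^\ell$. Each needs at most $\lceil2/\eta\rceil^\ell$ points. For large $\ell$, a union bound shows that some draw meets $\mathcal T$ for every pair of net points. Let $\mathcal C$ consist of this draw and the zero word. Its size is at most $2^{(b+\delta)\ell}$ for large $\ell$.

Passing from net points to arbitrary $a$ and $s$ loses at most $2\eta\ell$. By $\ell_1$–$\ell_\infty$ duality, every $a$ with $J(a)\le b$ satisfies

$$\operatorname{dist}(a,\operatorname{conv}\mathcal C)=\max_{\|s\|_\infty\le1}\Big[s\cdot a-\max_{v\in\mathcal C}s\cdot v\Big]\le3\eta\ell.\qquad\square$$

### B. Derivation of Theorem 2(a)

Let $(a_k)$ solve (11), and choose budgets $b_k\ge I(P_k,a_k)$ with average $b$. Fix $\delta\in(0,1)$. Take $\ell\ge\ell_0(\delta)$ so large that, for $\ell$ independent demands from $P_k$, the vector of their $a_k$ values has $J>b_k+\delta$ with probability at most $\delta$. By Chebyshev's inequality and the uniform continuity of $h$, the required $\ell$ depends only on $\delta$.

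Split each group into blocks of $\ell$ sessions. Let $\mathcal C_k$ be the product, over these blocks, of the set given by Lemma 3 with $b_k+\delta$ in place of $b$. The convex hull of this product is the product of the convex hulls. By (3), the number of bits per session is at most

$$b+2\delta+\frac{\log(V^2+1)}{V^2}+O\Big(\frac{\log (2N)}N\Big).$$

Given $x$, define $a^*$ on each block as a point of the block's hull nearest to the vector $(a_k(x_{ki}))_i$. Then $a^*$ is representable, and for each $k$,

$$\mathbb E\,\frac1N\sum_i|a^*_{ki}-a_k(x_{ki})|\le2\delta.$$

Also, $\frac1N\sum_ix_{ki}a_k(x_{ki})$ has mean $\mathbb E\{z_ka_k(z_k)\}$ and variance at most $1/N$. Therefore

$$\mathbb E\,G(x\circ a^*)\ge\Phi(b)-2K\delta,\qquad\mathbb E\operatorname{dist}(r(x\circ a^*),\Lambda)\le2K\delta+K/\sqrt N.$$

Applying Theorem 1 for each $x$ gives $\mathbb E\,\overline G(x)\ge\Phi(b)-O(\delta+1/V+1/\sqrt N)$. Choosing $\delta$ and $1/V$ to be small multiples of $\epsilon$ completes the proof. □

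### C. Derivation of Theorem 2(b)

We extract from the policy a set of profiles that is nearly feasible for (11) and has nearly the same utility.

Fix $N$ and let $\tau=\lceil\sqrt{N(\overline L+1)}\,\rceil$. By (12), $\tau=o(N)$ and $(\overline L+1)/\tau=o(1)$. There are arbitrarily large $t$ with $\mathbb E\|U(t)\|_1\le\overline U+1$. Choose one so large that:

- the averages of $\mathbb E\|U(s)\|_1$ and $\mathbb E\|L(s)\|_1$ over $s<t$ are at most $\overline U+1$ and $\overline L+1$;
- $(K\tau+\overline U+1)/t\le1/N$;
- $\mathbb E\,\overline G(x)\le\mathbb E\,G(\mathbb E\{y(t)\mid x\})+1/N$, which is possible by Fatou's lemma.

*1) The profiles.* We may suppose that packets leave each reservoir in order of arrival, with admissions preceding drops within a slot. This convention does not affect the policy. Call a packet *prompt* if it is admitted at most $\tau$ slots after its arrival slot.

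Let $\theta$ be uniform on $\{0,\dots,t-1\}$ and independent of everything else. Let $\omega$ list the arrivals and channel states in slots $\theta,\dots,\theta+\tau$, and set

$$Z=\big(\theta,\,W(\theta),\,U(\theta),\,L(\theta),\,\omega\big).$$

Run the policy from the time and state recorded in $Z$ on the inputs $\omega$, but replace the arrival entry of source $k$ in slot $\theta$ by a packet of session $i$. Let $\alpha_{ki}(Z)$ be the probability, over the policy's random choices, that this packet is prompt. Define

$$p_{ki}(x)=\mathbb E\{\alpha_{ki}(Z)\mid x\},\qquad a_{ki}(z)=\mathbb E\{p_{ki}(x)\mid x_{ki}=z\},\qquad a_k=\frac1N\sum_ia_{ki}.$$

*2) Their utility and rates.* The function $\alpha_{ki}$ does not depend on the replaced entry. Given $x$, that entry is independent of the rest of $Z$. The conditional probability that a prompt packet of session $(k,i)$ arrives in slot $\theta$ is therefore $x_{ki}p_{ki}(x)/N$.

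Compare the prompt packets that arrive before time $t$ with the packets admitted before time $t$. At most $K\tau$ of the former are admitted at time $t$ or later. Each of the latter that is not prompt contributes at least $\tau$ to $\sum_{s<t}\|L(s)\|_1$. Hence

$$\mathbb E\,\frac1N\sum_{k,i}\big|\mathbb E\{y_{ki}(t)\mid x\}-x_{ki}p_{ki}(x)\big|\le\frac{K\tau}t+\frac{\overline L+1}\tau=o(1). \tag{13}$$

Use (13) and the Lipschitz property. Then apply Jensen's inequality twice, first given $x_{ki}$ and then to the average over $i$. This yields

$$\mathbb E\,\overline G(x)\le\sum_k\mathbb E\,g_k\big(z_ka_k(z_k)\big)+o(1). \tag{14}$$

The expected net outflow in every slot lies in $\mathcal M$. By conservation of packets, $\mathbb E\,r(y(t))-\mathbb E\,U(t)/t\in\mathcal M$. Together with (13), this gives

$$\operatorname{dist}\Big(\big(\mathbb E\{z_ka_k(z_k)\}\big)_k,\ \mathcal M\Big)=o(1). \tag{15}$$

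*3) Their information.* We use the chain rule and the data processing inequality for mutual information [16]. A non-negative integer variable with mean $m$ has entropy at most that of the geometric distribution,

$$\psi(m)=(1+m)\log(1+m)-m\log m.$$

This function is increasing and concave, tends to 0 as $m\to0$, and is at most $\log(e(1+m))$. Since $\theta$ is independent of $x$,

$$I\big(x;\theta,W(\theta),U(\theta),L(\theta)\big)\le H+D\,\psi(\overline U+1)+KN\,\psi\Big(\frac{\overline L+1}{KN}\Big).$$

Given $x$, the inputs $\omega$ are independent of $(\theta,W(\theta),U(\theta),L(\theta))$. Their conditional mutual information with $x$ is therefore at most the expected relative entropy between their law given $x$ and any fixed reference law.

Take the reference law in which channels have their true distribution and, independently in each slot, each source receives no packet with probability $1/2$ and a packet of each session with probability $1/(2N)$. Each arrival entry has likelihood ratio at most 2. Thus $\omega$ adds at most $K(\tau+1)$ bits, and (12) gives

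$$I(x;Z)\le bKN+o(N).$$

Now toss a coin with bias $\alpha_{ki}(Z)$. Given $x_{ki}=z$, it has bias $a_{ki}(z)$, so data processing gives $I(P_k,a_{ki})\le I(x_{ki};Z)$. By convexity and the independence of the demands,

$$N\sum_kI(P_k,a_k)\le\sum_{k,i}I(x_{ki};Z)\le I(x;Z)\le bKN+o(N). \tag{16}$$

Lemma 2, applied to (14)–(16), completes the proof. □

## VI. Worst-Case Demands

The algorithms of [1] are fair for every demand vector. We now find the memory that this stronger guarantee requires. For $\kappa>1$, define

$$b^*(\kappa)=\log\Big(1+\big(1-\tfrac1\kappa\big)\kappa^{-1/(\kappa-1)}\Big).$$

For example, $b^*(2)\approx0.322$, $b^*(10)\approx0.763$, and $b^*(100)\approx0.960$.

*Theorem 3:*

(a) For every $\epsilon\in(0,1)$ there are integers $V=O(1/\epsilon)$ and $\ell$ such that, for all large multiples $N$ of $\ell V^2$, CGC can be run with at most $b^*(\kappa)+\epsilon$ bits per session and

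$$\overline G(x)\ge G^*(x)-\epsilon.$$

The same controller achieves this for every $\pi$ and every $x$ satisfying $\max_ix_{ki}\le\kappa\min_ix_{ki}$ at each source.

(b) Consider a single unit rate link that is ON with probability $1/\kappa$, with a strictly concave utility. For every $b<b^*(\kappa)$ there is a $\gamma>0$ with the following property. If a sequence of policies satisfies (12) uniformly over $x\in\{1/\kappa,1\}^N$, then for every large $N$ some such $x$ has

$$\overline G(x)\le G^*(x)-\gamma.$$

*Proof:* Put $p=1/\kappa$. Consider the Z-channel that maps the input "light" to output 1, and maps the input "heavy" to 1 with probability $p$ and to 0 otherwise. If "heavy" has probability $q$, the mutual information is $h(q(1-p))-qh(p)$.

Set $u=q(1-p)$ and $s=h(p)/(1-p)$, so that $2^{-s}=(1-p)p^{p/(1-p)}$. The function $h(u)-su$ has maximum $\log(1+2^{-s})=b^*(\kappa)$, attained at $u=1/(1+2^s)<1-p$. The channel therefore has capacity $b^*(\kappa)$, attained at some $q^*\in(0,1)$.

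(a) Problem (1) has a solution of the form $y_{ki}=\min(x_{ki},\varphi_k)$. To see this, take any solution and choose $\varphi_k$ to preserve its total at source $k$. If $\lambda_k$ is a supergradient of $g_k$ at $\varphi_k$, then $\min(x_{ki},\varphi_k)$ maximizes $g_k(y)-\lambda_ky$ over $[0,x_{ki}]$. Summing over $i$ shows that the utility does not decrease.

Let $a_{ki}=\min(1,\varphi_k/x_{ki})$, or $a_{ki}=0$ if source $k$ has no demand. These fractions lie in $[pA_k,A_k]$, where $A_k=\max_ia_{ki}$. We can therefore write $a_{ki}=A_k(1-q_i+q_ip)$ with $q_i\in[0,1]$.

On any block of sessions, $J(a)$ is the mutual information between a uniform index $i$ and a coin of bias $a_{ki}$. Such a coin can be generated by choosing "heavy" with probability $q_i$, applying the Z-channel, and keeping an output of 1 with probability $A_k$. Data processing gives $J(a)\le b^*(\kappa)$ on every block.

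Take $B=V^2$, and build product codebooks as in Section V-B from Lemma 3 with $b=b^*(\kappa)$. There is then a representable $a^*$ with $\frac1N\sum_i|a_{ki}^*-a_{ki}|\le\delta$ for every $k$. Theorem 1 gives a gap of $O(\delta+1/V)$, and (3) gives the memory bound.

(b) Here $\Lambda=[0,p]$, and $G^*(x)=g(p)$ for every $x\in\{p,1\}^N$. Let $P$ put mass $q^*$ on demand 1 and the rest on $p$. Any profile that satisfies the rate constraint has

$$\mathbb E\,g(za(z))\le g(\mathbb E\{za(z)\})\le g(p).$$

The utility is strictly concave and non-decreasing, hence strictly increasing. Equality throughout therefore forces $a(p)=1$ and $a(1)=p$. This profile has information $b^*(\kappa)>b$, so it is infeasible in (11).

Because the maximum in (11) is attained, $\Phi(b)<g(p)$. Theorem 2(b) now gives the claim with $\gamma=(g(p)-\Phi(b))/2$. □

Since $b^*(\kappa)\to1$ as $\kappa\to\infty$, no constant smaller than one can replace the one bit per session of Corollary 1, for any strictly concave utility and under the backlog conditions in (12).

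## VII. Conclusion

For a fixed network with many small sessions, the flow state needed for fairness is measured by the mutual information between demand and admission. It never exceeds one bit per session asymptotically, and it can be approached with backlogs that do not grow with the number of sessions. The saving comes from a distinction emphasized in [1]: utility depends on time average throughput, so the stored decisions need only be fair on average.

The results assume constant demands, each at most $1/N$ packets per slot. They do not address traffic dominated by a few large sessions. The gates also serve a throttled session in bursts, and we have not optimized the window of $NV^6$ slots over which fairness is guaranteed. The memory required for fairness over shorter windows remains to be determined.
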